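# Kernel Autocovariance Operators of Strongly Mixing Processes: A Short Proof of the Invariance Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a bounded kernel and a stationary process with summable $\alpha$-mixing coefficients, the error of the empirical kernel autocovariance operator obeys an almost sure invariance principle in Hilbert–Schmidt norm. We give a short proof of this theorem, together with the accompanying central limit theorem and compact law of the iterated logarithm. The proof rests on one elementary lemma about squared norms. Applied once, the lemma removes the remainder in Gordin's martingale decomposition. Applied again, it controls the error of a blockwise Gaussian coupling. No maximal inequality for mixing sums is needed, and no iterated logarithm law or invariance principle for dependent variables is assumed.

## 1. Introduction

*Kernel autocovariance operators* describe the time-lagged second moments of a process embedded in a reproducing kernel Hilbert space (RKHS). Mollenhauer, Klus, Schütte and Koltai (2022) study their estimation from a single trajectory. The central result of that work, in its Section 4, is an *almost sure invariance principle* for the estimation error. It comes with a central limit theorem and a compact *law of the iterated logarithm* (LIL), which supplies the convergence rates for kernel PCA and conditional mean embeddings. The three statements are deduced there from theorems of Dedecker and Merlevède (2010), Merlevède, Peligrad and Utev (1997) and Merlevède (2008), respectively. The probabilistic work lies in these references, whose almost sure results extend the scalar theorem of Rio (1995).

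The established route to the invariance principle can be followed in Dedecker and Merlevède (2023, Section 4.1). One writes the partial sums as a martingale plus a stationary remainder (Gordin, 1973). The martingale is handled by an invariance principle of its own; Cuny (2015) derives one from a martingale compact LIL and a theorem of Berger (1990). The remainder is the main obstacle, because it is only known to be integrable. To remove it, one first proves a LIL for the mixing sums themselves, by a maximal inequality, and then combines this with the martingale LIL through finite-dimensional projections.

The general criteria known to us do not shorten this route. Those of Volný and Samek (2000) and Giraudo (2016) ask for more than a first moment of the remainder, and their counterexamples show that a first moment alone is insufficient. The Maxwell–Woodroofe approach of Cuny (2017) leads to a more restrictive mixing condition (see Dedecker and Merlevède, 2023, Remark 2.2).

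Our starting point is that the remainder $g_t$, the martingale difference $d_t$ and the bounded summand $\xi_t$ satisfy
$$g_t+\xi_t=g_{t-1}+d_t .$$
Squaring and summing bounds the squared norm of $g_n$ by an ergodic sum plus a *real* martingale. The variation of this martingale is controlled by the size of the remainder itself, and the resulting inequality can be solved. The error of a Gaussian coupling satisfies an inequality of the same form.

We provide:

1. a lemma which turns such an inequality into an almost sure $o(\sqrt{n\log\log n})$ bound;
2. a complete proof of the three limit theorems from this lemma and the classical facts listed in Section 2.3;
3. a construction of the Gaussian sequence on the original probability space, as the formulation of Mollenhauer et al. (2022) requires.

Several ingredients are borrowed. The exponential supermartingale in the lemma is that of Bercu and Touati (2008). Expanding a squared norm and bounding the cross term by a scalar martingale inequality is a device from learning theory (Dani, Hayes and Kakade, 2008; Rakhlin, Shamir and Sridharan, 2012). Coupling blocks conditionally on the past goes back to Berkes and Philipp (1979), and the use of increasingly accurate couplings on successive stretches of time to Major (1976) and Philipp (1979). What appears to be new is the use of the squared identity for the remainder, and the reduction of both almost sure estimates to one lemma.

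Section 2 fixes the setting and Section 3 states the theorem. The lemma is proved in Section 4 and applied in Sections 5 and 6. Section 7 concludes, and Appendix A deals with the underlying probability space.

## 2. Preliminaries

### 2.1 General Notation

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process on $(\Omega,\mathcal F,\mathbb P)$ with values in a Polish space $E$. For $\sigma$-fields $\mathcal A,\mathcal B\subseteq\mathcal F$, let
$$\alpha(\mathcal A,\mathcal B):=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathbb P[A\cap B]-\mathbb P[A]\mathbb P[B]|.$$
Put $\alpha(n):=\alpha(\sigma(X_t,t\le0),\sigma(X_t,t\ge n))$ for $n\ge1$, and $\alpha(n):=1/4$ otherwise. We write
$$L(x):=\max(\log x,1),\qquad a_n:=\sqrt{nL(L(n))}.$$
In almost sure statements, the constants implied by $O(\cdot)$ may depend on $\omega$.

**Assumption 1 (Mixing).** We have $\sum_{t\ge1}\alpha(t)<\infty$.

### 2.2 Kernel Autocovariance Operators

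**Assumption 2 (Kernel).** The kernel $k$ on $E$ has a separable RKHS $\mathscr H$ and a measurable feature map $\varphi(x)=k(x,\cdot)$. Moreover, $c:=\sup_x k(x,x)<\infty$.

Let $H$ be the separable Hilbert space of Hilbert–Schmidt operators on $\mathscr H$. We denote its norm by $|\cdot|$ and its inner product by $\langle\cdot,\cdot\rangle$, and reserve $\|\cdot\|$ for the norm of operators on $H$. Fix an integer lag $\eta\ge0$ and define
$$C(\eta):=\mathbb E[\varphi(X_\eta)\otimes\varphi(X_0)],\qquad C_n(\eta):=\frac1n\sum_{t=1}^n\varphi(X_{t+\eta})\otimes\varphi(X_t).$$
Under the usual convention that $\varphi(X_0)$ is centered, $C(\eta)$ is the kernel autocovariance operator. Our proof does not use this convention. Set
$$\xi_t:=\varphi(X_{t+\eta})\otimes\varphi(X_t)-C(\eta),\qquad S_n:=\sum_{t=1}^n\xi_t=n\big(C_n(\eta)-C(\eta)\big).$$
Then $\mathbb E\xi_t=0$, and $|\xi_t|\le2c$ because $|\varphi(x)\otimes\varphi(y)|\le c$.

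The past $Y_t:=(X_{t+\eta+i})_{i\le0}$ generates a $\sigma$-field $\mathcal F_t$ for which $\xi_t$ is measurable. We abbreviate $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$.

### 2.3 Classical Tools

**(F1) Ergodic theorems** (Kallenberg, 2002, Chapter 10). A stationary $\alpha$-mixing process is ergodic. Averages of an integrable function of its shifted path therefore converge to the mean, almost surely and in $L^1$. For any stationary sequence $v_i\ge0$ and $\lambda>0$,
$$\mathbb P\Big[\sup_l \frac1l\sum_{i=1}^l v_i>\lambda\Big]\le\frac{\mathbb Ev_1}{\lambda}.$$

**(F2) Ville's inequality.** A nonnegative supermartingale starting at $1$ ever exceeds $\lambda>0$ with probability at most $1/\lambda$.

**(F3) Covariance inequality.** If $\zeta,\zeta'$ are bounded and measurable for $\mathcal A,\mathcal B$ respectively, then
$$|\mathbb E\langle\zeta,\zeta'\rangle-\langle\mathbb E\zeta,\mathbb E\zeta'\rangle|\le\kappa\,\alpha(\mathcal A,\mathcal B)\,\operatorname{ess\,sup}|\zeta|\,\operatorname{ess\,sup}|\zeta'|.$$
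Here $\kappa=4$ for real variables (Ibragimov, 1962) and $\kappa=10$ for $H$-valued ones (Dehling and Philipp, 1982). For simple variables, the second case follows from the first by applying Grothendieck's inequality to the matrix $\mathbb P[A_i\cap B_j]-\mathbb P[A_i]\mathbb P[B_j]$.

**(F4) Scalar martingale central limit theorem** (Hall and Heyde, 1980, Corollary 3.1). Let $y_t$ be real square-integrable martingale differences. Suppose that, in probability and for every $\varepsilon>0$,
$$\frac1m\sum_{t=1}^m\mathbb E_{t-1}y_t^2\to\sigma^2\in[0,\infty),\qquad \frac1m\sum_{t=1}^m\mathbb E_{t-1}\big[y_t^2\mathbf 1_{\{|y_t|>\varepsilon\sqrt m\}}\big]\to0 .$$
Then $m^{-1/2}\sum_{t=1}^m y_t$ converges in law to $\mathcal N(0,\sigma^2)$.

**(F5) Couplings.** For laws $\mu,\nu$ on $H$ with second moments, let $W_2^2(\mu,\nu)$ be the least mean squared distance over all couplings. Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments. Optimal couplings can be chosen measurably in $(\mu,\nu)$ (Villani, 2009, Theorem 6.9 and Corollary 5.22).

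**(F6) Transfer** (Kallenberg, 2002, Theorem 6.10). Let $Y,Z$ be random elements of Polish spaces. There is a measurable $f$ such that $(Y',f(Y',U))$ has the law of $(Y,Z)$ whenever $Y'$ has the law of $Y$ and $U$ is uniform on $[0,1]$ and independent of $Y'$.

**(F7) Gaussian LIL** (Ledoux and Talagrand, 1991, Chapter 8). Let $Z_t$ be i.i.d. with law $\mathcal N(0,T)$ on $H$, and let $K=\{T^{1/2}u:|u|\le1\}$. Almost surely, the distance from $(\sqrt2a_n)^{-1}\sum_{t=1}^nZ_t$ to $K$ tends to zero, and the set of accumulation points of this sequence is $K$.

The last fact serves only to read off the compact LIL from the invariance principle.

## 3. Asymptotic Error Behavior

**Theorem 3 (Limit theorems).** *Under Assumptions 1 and 2, the series*
$$T:=\mathbb E[\xi_0\otimes\xi_0]+\sum_{t\ge1}\mathbb E[\xi_0\otimes\xi_t]+\sum_{t\ge1}\mathbb E[\xi_t\otimes\xi_0]$$
*converges in operator norm to a positive semidefinite trace class operator on $H$, and the following statements hold.*

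*(i) Almost sure invariance principle. There are i.i.d. variables $(Z_t)_{t\in\mathbb Z}$ with law $\mathcal N(0,T)$, defined on $(\Omega,\mathcal F,\mathbb P)$, such that almost surely*
$$\Big|n\big(C_n(\eta)-C(\eta)\big)-\sum_{t=1}^nZ_t\Big|=o\Big(\sqrt{nL(L(n))}\Big).$$

*(ii) Central limit theorem. The sequence $\sqrt n(C_n(\eta)-C(\eta))$ converges in law to $\mathcal N(0,T)$.*

*(iii) Compact LIL. The set $K:=\{T^{1/2}u:|u|\le1\}$ is compact, convex and symmetric. Almost surely, the distance from*
$$\frac{\sqrt n\,(C_n(\eta)-C(\eta))}{\sqrt{2L(L(n))}}$$
*to $K$ tends to zero, and $K$ is the set of accumulation points of this sequence. With $M:=\sum_{t\ge1}\alpha(t-\eta)$,*
$$\sup_{A\in K}|A|=\|T\|^{1/2}\le(4c^2+32c^2M)^{1/2}.\tag{1}$$

**Remark 4 (The norm bound).** Mollenhauer et al. (2022) print an equality between the outer terms of (1), but describe and prove it as an upper bound. Equality can fail. For $k(x,y)=xy$ on $[-1,1]$, independent symmetric signs $X_t$ and $\eta=0$, we have $c=1$ and $K=\{0\}$.

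## 4. A Bound for Squared Norms

The following lemma involves neither stationarity nor mixing.

**Lemma 5 (Self-bounding lemma).** *Let $(e_t)_{t\ge1}$ be square-integrable $H$-valued martingale differences for a filtration $(\mathcal G_t)_{t\ge0}$, and let $(x_t)_{t\ge0}$ be an adapted $H$-valued process. Put*
$$w_t:=|e_t|^2+\mathbb E[|e_t|^2\mid\mathcal G_{t-1}],\qquad N_n:=\sum_{t=1}^n\langle x_{t-1},e_t\rangle .$$
*Suppose that almost surely*

*(a) $|x_n|^2\le 2N_n+O(n)$,*

*(b) $\sum_{t=1}^nw_t=O(n)$,*

*(c) $\displaystyle\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\sum_{t=1}^nw_t\mathbf 1_{\{|x_{t-1}|>R\}}=0$.*

*Then $|x_n|=o(a_n)$ almost surely.*

**Proof.** For all real $y$ we have $\exp(y-y^2/2)\le1+y+y^2/2$. This follows from $\log(1+y)\ge y-y^2/2$ when $y\ge0$, and from $\exp(y)\le1+y+y^2/2$ when $y\le0$. Taking $y=\lambda\langle x_{t-1},e_t\rangle$ and using Cauchy–Schwarz gives
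$$\mathbb E\Big[\exp\Big(\lambda\langle x_{t-1},e_t\rangle-\tfrac{\lambda^2}2|x_{t-1}|^2|e_t|^2\Big)\Bigm|\mathcal G_{t-1}\Big]\le1+\tfrac{\lambda^2}2|x_{t-1}|^2\,\mathbb E[|e_t|^2\mid\mathcal G_{t-1}].$$
Hence $\exp(\lambda N_n-\lambda^2V_n/2)$ is a supermartingale starting at $1$, where $V_n:=\sum_{t=1}^n|x_{t-1}|^2w_t$. Apply (F2) with $\lambda=2^{-j}$ in the exponent and level $j^2$. By Borel–Cantelli, almost surely for all large $j$,
$$N_t\le2^{-j-1}V_t+2^{j+1}\log j\qquad\text{for all }t.\tag{2}$$

The rest of the argument is pathwise. Let $r_n:=\max_{0\le t\le n}|x_t|$. By (a),
$$r_n^2\le2\max_{0\le t\le n}N_t+O(n).\tag{3}$$
Condition (b) gives $\sum_{t=1}^n|e_t|=O(n)$. So (3) implies $r_n^2\le r_nO(n)+O(n)$, that is, $r_n=O(n)$.

Fix $\varepsilon>0$. Since $\sqrt n=o(a_n)$, we need only consider large $n$ with $r_n\ge\sqrt n$. Choose $R$ for which the upper limit in (c) is less than $\varepsilon^2$. For the $n$ under consideration,
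$$V_n\le R^2\sum_{t=1}^nw_t+\varepsilon^2nr_n^2\le2\varepsilon^2nr_n^2 .$$
Define $j$ by $2^j\le\varepsilon r_nn/a_n<2^{j+1}$. Then $j\to\infty$ and $j=O(\log n)$, so eventually $\log j\le2L(L(n))=2a_n^2/n$. Now (2) yields
$$\max_{0\le t\le n}N_t\le2\varepsilon r_na_n+4\varepsilon r_na_n .$$
Insert this in (3) and divide by $r_n\ge\sqrt n$ to get $r_n\le12\varepsilon a_n+O(\sqrt n)$. As $\varepsilon$ was arbitrary, the claim follows. ∎

## 5. Martingale Approximation

### 5.1 Decomposition and Covariance

Apply (F3) to $\xi_j$ and the $\mathcal F_0$-measurable vector $\mathbb E_0\xi_j/|\mathbb E_0\xi_j|$, with $0/0:=0$. This gives $\mathbb E|\mathbb E_0\xi_j|\le20c\,\alpha(j-\eta)$, which is summable in $j$. We may therefore define the integrable variables
$$g_t:=\sum_{j\ge1}\mathbb E_t\xi_{t+j},\qquad d_t:=\xi_t+g_t-g_{t-1},\qquad D_n:=\sum_{t=1}^nd_t .$$
Both $g_t$ and $d_t$ are fixed measurable functions of $Y_t$, so (F1) applies to them. Since $\mathbb E_{t-1}[\xi_t+g_t]=g_{t-1}$, the $d_t$ are martingale differences. We have
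$$g_t+\xi_t=g_{t-1}+d_t,\qquad S_n=D_n+g_0-g_n .\tag{4}$$

For $u\in H$, let a superscript $u$ denote the inner product with $u$. Applying the scalar case of (F3) to $\xi_0^u$ and $\xi_t^v$ for unit vectors $u,v$ shows that $\|\mathbb E[\xi_t\otimes\xi_0]\|\le16c^2\alpha(t-\eta)$. The series for $T$ thus converges to a self-adjoint operator, and
$$\|T\|\le4c^2+32c^2M,\qquad\langle Tu,u\rangle=\mathbb E\big[(\xi_1^u)^2+2\xi_1^ug_1^u\big].\tag{5}$$

For real sequences, the square integrability of $d_1$ is due to Gordin (1973); see also Esseen and Janson (1985). Here is a direct argument.

**Lemma 6 (Covariance of the martingale).** *We have $\mathbb E|d_1|^2<\infty$ and $\mathbb E[d_1\otimes d_1]=T$. In particular, $T$ is positive semidefinite and trace class.*

**Proof.** For $R>0$, let $\psi(x)=x^2$ for $|x|\le R$ and $\psi(x)=2R|x|-R^2$ otherwise. Since $\psi'$ is bounded, all terms below are integrable and $\mathbb E[\psi'(g_0^u)d_1^u]=0$. By (4) and stationarity,
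$$\mathbb E\big[\psi(g_0^u+d_1^u)-\psi(g_0^u)-\psi'(g_0^u)d_1^u\big]=\mathbb E\big[\psi(g_1^u+\xi_1^u)-\psi(g_1^u)\big].$$
Let $R\to\infty$. As $\psi''=2\cdot\mathbf 1_{[-R,R]}$ almost everywhere, Taylor's formula shows that the left integrand is nonnegative and increases to $(d_1^u)^2$. The right integrand tends to $(\xi_1^u)^2+2\xi_1^ug_1^u$ and is dominated by the integrable variable $2|\xi_1^u|(|g_1^u|+|\xi_1^u|)$.

By (5), we obtain $\mathbb E(d_1^u)^2=\langle Tu,u\rangle$. Summing over an orthonormal basis gives $\mathbb E|d_1|^2\le\mathbb E[|\xi_1|^2+2|\xi_1||g_1|]<\infty$, and polarization identifies the covariance. ∎

### 5.2 The Remainder

**Proposition 7 (Negligible remainder).** *Almost surely, $|g_n|=o(a_n)$.*

**Proof.** Taking squared norms in the first identity of (4) gives
$$|g_t|^2-|g_{t-1}|^2\le2\langle g_{t-1},d_t\rangle+|d_t|^2+4c|g_t| .$$
We apply Lemma 5 with $x_t=g_t$, $e_t=d_t$ and $\mathcal G_t=\mathcal F_t$. The last two terms above are integrable, so summation and the ergodic theorem give (a). The ergodic theorem also gives (b). It identifies the upper limit in (c) as $\mathbb E[w_1\mathbf 1_{\{|g_0|>R\}}]$, which tends to zero as $R\to\infty$. ∎

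## 6. Gaussian Approximation

### 6.1 Coupling a Single Block

Let $\gamma:=\mathcal N(0,T)$, and let $\mu_m$ be the conditional law of $D_m/\sqrt m$ given $\mathcal F_0$. The next proof uses the familiar fact that the martingale central limit theorem survives conditioning on the past (see Derriennic and Lin, 2001).

**Lemma 8 (Conditional normal approximation).** *We have $\delta_m:=\mathbb E\,W_2^2(\mu_m,\gamma)\to0$.*

**Proof.** For $u$ in a countable dense subset of $H$ and integers $R\ge0$, (F1) gives
$$\frac1m\sum_{t=1}^m\mathbb E_{t-1}\big[(d_t^u)^2\mathbf 1_{\{|d_t^u|\ge R\}}\big]\to\mathbb E\big[(d_1^u)^2\mathbf 1_{\{|d_1^u|\ge R\}}\big]\quad\text{almost surely}.$$
Under almost every conditional law of the process given $\mathcal F_0$, these limits still hold, and $(d_t^u)_{t\ge1}$ are still square-integrable martingale differences with the same conditional moments. The cases $R=0$ and $R\to\infty$ verify the two hypotheses of (F4). Hence, almost surely, the characteristic function of $\mu_m$ converges to that of $\gamma$ on a dense set.

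Let $Q_r$ project onto the orthogonal complement of the first $r\ge0$ vectors of an orthonormal basis of $H$. By orthogonality of martingale differences and (F1),
$$\int|Q_rx|^2\,\mathrm d\mu_m(x)=\mathbb E_0\Big[\frac1m\sum_{t=1}^m|Q_rd_t|^2\Big]\to\mathbb E|Q_rd_1|^2\quad\text{in }L^1.\tag{6}$$
Every subsequence has a further subsequence along which (6) holds almost surely for all $r$. The limit equals $\operatorname{Tr}T$ for $r=0$ and tends to zero as $r\to\infty$. Along this subsequence, $(\mu_m)$ is therefore almost surely tight, its only possible weak limit is $\gamma$, and its second moments converge to that of $\gamma$. So $W_2(\mu_m,\gamma)\to0$ along it, by (F5).

It follows that $W_2(\mu_m,\gamma)\to0$ in probability. Finally, $W_2^2(\mu_m,\gamma)\le2\int|x|^2\mathrm d\mu_m+2\operatorname{Tr}T$, and this bound is uniformly integrable by (6). ∎

**Corollary 9 (Block coupling).** *Let $U$ be uniform and independent of the process. For every $m$ there is a measurable map $f_m$ such that $(Z_1,\dots,Z_m):=f_m(Y_m,U)$ has law $\gamma^{\otimes m}$, is independent of $\mathcal F_0$, and satisfies*
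$$\mathbb E\Big|\sum_{t=1}^m(d_t-Z_t)\Big|^2=m\delta_m .$$

**Proof.** On an extension of the probability space, use (F5) to couple $D_m/\sqrt m$ optimally with a vector $G$ of law $\gamma$, conditionally on $Y_0$. Then $G$ is independent of $Y_0$. Using fresh randomness, draw $(Z_1,\dots,Z_m)$ from $\gamma^{\otimes m}$ conditioned to have sum $\sqrt m\,G$. This block has the three required properties. By (F6), its joint law with $(Y_0,D_m)$ can be realized by a function of $(Y_0,D_m,U)$, and hence of $(Y_m,U)$. ∎

### 6.2 Proof of Theorem 3

The assertions about $T$ were proved in Section 5.1. Statement (ii) follows from Lemma 8 and the bound $\mathbb E|S_n-D_n|\le2\mathbb E|g_0|$. For (i), we first adjoin i.i.d. uniform variables $(U_t)_{t\in\mathbb Z}$, independent of the process, and set $\mathcal F'_s:=\mathcal F_s\vee\sigma(U_t,t\le s)$.

*Construction.* Choose powers of two $m_1<m_2<\cdots$ with $\delta_{m_j}\le4^{-j}$, and put $n_j:=m_j^4$. We call $(n_j,n_{j+1}]$ the $j$th *stage*. Both of its endpoints are multiples of $m_j$, so it splits into blocks of length $m_j$. On each such block $(s,s+m_j]$, set
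$$(Z_{s+1},\dots,Z_{s+m_j}):=f_{m_j}(Y_{s+m_j},U_{s+m_j}).\tag{7}$$
For $t\le n_1$, let $Z_t$ be a function of $U_t$ with law $\gamma$. By stationarity and Corollary 9, the block (7) has law $\gamma^{\otimes m_j}$ and is independent of $\mathcal F'_s$. All earlier $Z_t$ are $\mathcal F'_s$-measurable, so the $Z_t$ are i.i.d. with law $\gamma$.

If $t$ is the right endpoint of a block, let $e_t$ be the sum of $d_i-Z_i$ over that block. Otherwise let $e_t:=0$. Let $s(t)$ be the last block endpoint not exceeding $t$, with $s(t):=n_1$ for $t\le n_1$. Then the $e_t$ are martingale differences for $\mathcal G_t:=\mathcal F'_{s(t)}$. Define $w_t$ as in Lemma 5.

*Error at block endpoints.* We claim that $\sum_{t=1}^nw_t=o(n)$ almost surely. For fixed $j$, consider the rule (7) on all intervals $((i-1)m_j,im_j]$ with $i\ge1$, including those outside stage $j$. Let $w_i^{(j)}$ be the squared norm of the error over the $i$th interval, plus its conditional expectation given $\mathcal F'_{(i-1)m_j}$. This sequence is stationary in $i$, with mean at most $2\cdot4^{-j}m_j$. By (F1),
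$$B_j:=\sup_{l\ge1}\frac1{lm_j}\sum_{i=1}^lw_i^{(j)}\qquad\text{satisfies}\qquad\mathbb P[B_j>2^{-j}]\le2^{1-j}.$$
Thus $B_j\le2^{-j}$ for all large $j$, almost surely. Stage $j$ contributes at most $nB_j$ to $\sum_{t=1}^nw_t$, and each stage is finite. For all large $J$, therefore,
$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^nw_t\le\sum_{j\ge J}2^{-j},$$
which proves the claim.

The claim gives conditions (b) and (c) of Lemma 5 for $x_n:=\sum_{t=1}^ne_t$. It also gives (a), since $|x_n|^2=2N_n+\sum_{t=1}^n|e_t|^2$. Hence $|x_n|=o(a_n)$. By (4) and Proposition 7,
$$\Big|\sum_{t=1}^{s(n)}(\xi_t-Z_t)\Big|\le|x_n|+|g_{s(n)}|+O(1)=o(a_n)\quad\text{almost surely}.$$

*Error inside a block.* If $n$ lies in stage $j$, then $n-s(n)\le m_j\le n^{1/4}$. Since $\mathbb E|Z_1|^4<\infty$, Borel–Cantelli gives $\max_{1\le t\le n}|\xi_t-Z_t|=O(n^{1/4})$ almost surely. The terms with $s(n)<t\le n$ therefore contribute $O(\sqrt n)=o(a_n)$.

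This proves (i) on the enlarged space, which is the customary form of an invariance principle. Appendix A transfers the $Z_t$ to $(\Omega,\mathcal F,\mathbb P)$.

*The compact LIL.* The set $K$ is the image of the closed unit ball of $H$ under the compact operator $T^{1/2}$. It is thus compact, convex and symmetric, with largest norm $\|T\|^{1/2}$. Inequality (1) follows from (5), and the two almost sure assertions in (iii) follow from (i) and (F7). ∎

## 7. Conclusion

Both almost sure estimates behind the invariance principle come from expanding a squared norm and applying Ville's inequality to the real cross term. Apart from the explicit constant in (1) and the choice of probability space, mixing was used only to obtain ergodicity and $\sum_j\mathbb E|\mathbb E_0\xi_j|<\infty$. On an enlarged space, the same proof therefore covers every bounded, adapted, stationary sequence in a separable Hilbert space with these two properties.

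## Appendix A. The Original Probability Space

If $X_0$ is almost surely constant, then $\xi_t=0$ and we take $Z_t=0$. Otherwise, we show that $\Omega$ carries a uniform variable independent of $X^+:=(X_t)_{t\ge1}$. By (F6), the joint law of $X^+$ and $(Z_t)_{t\in\mathbb Z}$ can then be realized on $\Omega$. Every $S_n$ is a function of $X^+$, so this preserves Theorem 3(i).

Choose a Borel set $B$ with $p:=\mathbb P[X_0\in B]\in(0,1)$, and put $q:=\max(p,1-p)$. Let $I_i:=\mathbf 1_B(X_{-i})$ and $V:=\sum_{i\ge1}3^{-i}I_i$. The value of $V$ determines the sequence $I$.

Suppose that the conditional law of $V$ given $X^+$ has an atom with positive probability. Then its quantile at some fixed rational level is an atom with positive probability. The digits of this quantile give an $X^+$-measurable binary sequence $J$ with $\mathbb P[I=J]>0$.

Fix $m\ge1$ and let $A_r:=\{I_{im}=J_{im}\text{ for }1\le i\le r\}$, with $A_0:=\Omega$. Both $A_{r-1}$ and $J_{rm}$ are measurable for $\sigma(X_t,t\ge-(r-1)m)$, whereas $I_{rm}$ depends only on $X_{-rm}$. Splitting according to the value of $J_{rm}$ gives
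$$\mathbb P[A_r]\le q\,\mathbb P[A_{r-1}]+2\alpha(m).$$
Hence $\mathbb P[I=J]\le q^r+2\alpha(m)/(1-q)$. Letting $r,m\to\infty$ yields a contradiction.

The conditional distribution function $F(\cdot\mid X^+)$ of $V$ is therefore almost surely continuous. Consequently, $F(V\mid X^+)$ is uniform and independent of $X^+$. ∎
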